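# An Arity Hierarchy for Logarithmic-Depth Hierarchical Soft-max with Learned Trees and Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider conditional density estimation over $K$ labels with a hierarchical soft-max, where each label is one leaf of a tree and each node scores its children linearly in a shared representation. Wider trees have been observed to predict better, but their advantage shrinks as the representation grows. This suggests that a learned tree with a large learned representation could replace width. We prove that, at logarithmic depth, it cannot do so in general. Fix $M\ge2$, $A\ge2$ and $\epsilon\in(0,1)$. For infinitely many $K$, we construct a distribution on which a tree of arity $M+1$ with $K^{\epsilon}$ features has perplexity smaller, by a factor $K^{\Omega(1)}$, than every tree of arity $M$ and depth at most $A\ln K$ with $K^{1-\epsilon}$ features. The narrower model may use any arrangement of the labels, any representation function and weights of any size. We then show that a sufficiently large constant arity can reach perplexity $K^{1-\epsilon/20}$ on a distribution where all these narrower models do barely better than uniform guessing. The exponent of this second gap is optimal up to an absolute constant.

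## 1. Introduction

Language modeling and extreme classification require a distribution over a very large set of labels. A hierarchical soft-max writes the probability of a label as a product of decisions along a path in a tree, so that only logarithmically many decisions are evaluated. Such a model has three ingredients: the arrangement of the labels, the representation of the input, and the arity of the nodes.

Jernite, Choromanska and Sontag (2017) learn the first two together, and extend earlier binary methods to any arity. In their tag prediction experiments, wider trees are consistently more accurate, but the effect fades with the dimension. Raising the arity of a Huffman tree from 2 to 20 gains 2.7 points of precision in dimension 50, and 1.2 points in dimension 200. This leaves a basic question open. Once both the tree and the representation are optimized, does width add anything that more features would not?

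We show that for density estimation at logarithmic depth, each additional child can be worth a polynomial factor in perplexity. For instance, there are distributions on which a ternary tree with $K^{0.01}$ features beats, by such a factor, every binary tree of depth at most $100\ln K$ with $K^{0.99}$ features. The wider model has $O(K)$ nonzero weights and evaluates a probability in $O(\log K)$ operations. The narrower one has nearly $K^2$ node parameters, and its representation is an arbitrary function of the input. The separation therefore cannot come from counting parameters.

The proof has two parts. First, we show that an $M$-ary tree with low-degree polynomial scores loses a constant for every $(M+1)$-way decision it has to imitate. These losses add up even if the tree interleaves or reorders the decisions. Second, we turn any such bound for polynomials into a bound for arbitrary representations of nearly linear dimension.

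Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the distributions, Section 5 states the hierarchy theorem, and Section 6 treats large gaps in arity and gives upper bounds. Section 7 concludes. All proofs are in the Supplementary material.

## 2. Related Work

Tree-structured language models go back to Goodman (2001) and Morin and Bengio (2005). Mnih and Hinton (2008) alternate between learning word representations and rebuilding a binary tree. Choromanska and Langford (2015) learn binary splits with an objective that rewards balance and purity, and Jernite et al. (2017) generalize it to $M$-ary splits. The guarantees in the last two papers are upper bounds under a weak hypothesis assumption. Wydmuch et al. (2018) bound the regret of a label tree by the regrets of its nodes, and Busa-Fekete et al. (2019) study the complexity of finding trees of low computational cost.

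Limits on the expressiveness of output layers have also been studied. Yang et al. (2018) identify the rank bottleneck of the flat soft-max. Hou et al. (2026) derive limitations of tree-structured decoding from an assumption that relates tree distance to the correlation of predicted probabilities. To our knowledge, no earlier result separates one arity from the next when the tree and the representation are both free.

The closest results on shared representations are those of Kamath, Montasser and Srebro (2020), who lower-bound the dimension needed to approximate a fixed class of functions in squared loss. Two further difficulties arise here. The log-loss tolerates very large scores, and the functions to be approximated depend on a tree that the model chooses.

We borrow several tools. Passing from degree to rank through dual witnesses is the idea of the pattern matrix method (Sherstov, 2011). Our overlapping sets of coordinates are the designs of Nisan and Wigderson (1994). We use a form of the leverage-reducing reweighting of Cohen et al. (2015), and a projection argument in the spirit of Cohen and Peng (2015). Revealing values that have become too likely resembles the density-restoring partitions of Göös, Pitassi and Watson (2017). Adding up losses with the chain rule follows the direct-sum arguments of information complexity (Bar-Yossef et al., 2004).

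## 3. Background

A *hierarchical soft-max* consists of a rooted tree whose leaves are in bijection with the $K$ labels, a representation $f:\mathcal X\to\mathbb R^d$, and a vector $a_w\in\mathbb R^d$ for each non-root node $w$. Each internal node has at least two children, and chooses child $w$ with probability proportional to $e^{h_w(x)}$, where $h_w(x)=a_w^\top f(x)$ is the *score*. Biases correspond to a constant coordinate of $f$. The probability $\hat p(y|x)$ is the product of the choices leading to $y$. The *arity* is the largest number of children of a node.

The *loss* is $\mathcal L=\mathbb E[-\ln\hat p(Y|X)]$ and the *perplexity* is $e^{\mathcal L}$. We write
$$\mathcal L^*(M,D,d)$$
for the infimum of the loss over all models of arity at most $M$, depth at most $D$ and dimension at most $d$.

**Node losses.** We identify a node with the set of labels below it, and write $P(C)=\Pr[Y\in C]$. A *cell* is a pair $(v,C)$ with $v$ internal and $\emptyset\ne C\subseteq v$. With $W$ the child of $v$ that contains $Y$, put
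$$\mathcal L(v,C)=\mathbb E\Big[\ln\sum_{w\text{ child of }v}e^{h_w(X)}-h_W(X)\ \Big|\ Y\in C\Big].$$
For any family of cells in which those with the same $v$ are disjoint, $\mathcal L\ge\sum P(C)\mathcal L(v,C)$. We bound node losses with Gibbs' inequality: for every distribution $r$ on the children,
$$\ln\sum_we^{h_w}\ge H(r)+\sum_wr_wh_w. \tag{1}$$
Entropies are in nats. A question answered "yes" with probability $\pi$ has entropy at most
$$\pi\,(1+\ln(1/\pi)). \tag{2}$$

**Functions on the cube.** In our distributions $Y$ is uniform and $X$ is a string of $\pm1$ bits. Densities, norms and inner products of functions refer to the uniform measure on such strings. We write $F^{\le k}$ and $F^{>k}$ for the parts of the Fourier expansion of $F$ of degree at most $k$ and greater than $k$. Bonami's inequality states that $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ when $F$ has degree at most $k$ and $p\ge2$ (O'Donnell, 2014, Chapter 9).

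## 4. Tree-Structured Distributions

### 4.1 Cascades

Fix $M\ge2$ and $k\ge1$. Let $\ell$ be a large integer, and put
$$\eta=\ell^{-3},\qquad\kappa=2^{-\sqrt\ell}.$$
In a *cascade*, the label is a uniform word $y$ of length $m$ over an alphabet $\Sigma$. The input consists of blocks of $n$ bits, indexed by words. Given $y$, the blocks are independent, and those not indexed by a prefix of $y$ are uniform. We use two cascades.

**The soft-max cascade.** Here $\Sigma=\{0,\dots,M\}\times\{\pm1\}^\ell$, and there is a block for each word of length less than $m$. A block is a tuple $V=(\zeta,\xi)$ of strings $\zeta_0,\dots,\zeta_M\in\{\pm1\}^{3k}$ and $\xi_0,\dots,\xi_M\in\{\pm1\}^\ell$. Thus $n=(M+1)(3k+\ell)$. Let $z_j$ be the sum of the bits of $\zeta_j$, and define the densities
$$g_j(\zeta)=(M+1)\frac{e^{z_j}}{\sum_ie^{z_i}},\qquad\gamma_{(j,B)}(V)=g_j(\zeta)\,2^\ell\,\mathbf 1[\xi_j=B].$$
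Given $y$, the block indexed by $y_1\cdots y_{i-1}$ has density $(1-\eta)\gamma_{y_i}+\eta$.

Apart from the noise $\eta$, a symbol is produced by drawing $J$ from an $(M+1)$-way soft-max and then copying $\xi_J$. The copied string will force a good tree to treat the soft-max decisions one at a time. We write $H_*=H(J|\zeta)$, where $J$ is uniform and $\zeta$ has density $g_J$.

**The marker cascade.** Here $|\Sigma|=2^\ell$ and $n=2\ell$, and there is a block for each nonempty word of length at most $m$. Given $y$, every block indexed by a prefix of $y$ equals $(1,\dots,1)$.

### 4.2 Lifting to many tasks

A *base problem of size $b$* has a uniform label in a set $\mathcal Y$ with $|\mathcal Y|\le2^b$, at most $2^b$ input bits, and conditional densities $\rho_y$ that each depend on at most $b$ bits. For large $m$, both cascades are base problems of size $b=mn$.

Let $q$ be the least prime with $q\ge2^b$, so that $q\le2^{b+1}$. Index the base bits by a set $I\subseteq\mathbb F_q$. A *task* is a polynomial $s$ over $\mathbb F_q$ of degree less than $t$, and its *points* are the pairs $(i,s(i))$ with $i\in I$. Two tasks share at most $t-1$ points. For $x\in\{\pm1\}^{I\times\mathbb F_q}$, let $x_s$ be the restriction of $x$ to the points of $s$.

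**Definition 1 (Lift).** In the *$t$-lift* of a base problem, the label is a uniform pair $(s,y)$ of a task and a base label. Given the label, $x$ has density
$$(1-1/b)\,\rho_y(x_s)+1/b .$$

The lift has $K=q^t|\mathcal Y|$ labels, so $q^t\le K\le q^{t+1}$.

## 5. Theoretical Results

We first study trees whose scores are low-degree polynomials, and then pass to arbitrary representations.

### 5.1 Properties of polynomial nodes

**Definition 2 (Witness).** Let $W$ be a finitely valued random variable and $V$ a random bit string. A *$k$-witness* for $W$ given $V$ is a distribution $r(V)$ on the values of $W$ such that
$$\mathbb E\big[(\mathbf 1[W=w]-r_w(V))\,F(V)\big]=0$$
for all $w$ and all $F$ of degree at most $k$.

By (1), scores of degree at most $k$ in $V$ have loss at least $\mathbb EH(r(V))$. The true conditional distribution is always a witness, and we look for witnesses of larger entropy.

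Let $\alpha^\circ$ be the uniform distribution on $\{0,\dots,M\}$, let $R=1/(2M+2)$, and let $|\cdot|$ denote the Euclidean norm. The first lemma says that, as long as all $M+1$ outcomes remain plausible, an $M$-way split pays for whatever it reveals about them.

**Lemma 1.** *There is $c_1=c_1(M,k)>0$ with the following property. Let $J$ have law $\alpha$ with $|\alpha-\alpha^\circ|\le R$, let $W$ take at most $M$ values, and let $\zeta$ have density $g_J$ given $(J,W)$. Let $\alpha^w$ be the law of $J$ given $W=w$. Then some $k$-witness for $W$ given $\zeta$ satisfies*
$$\mathbb EH(r(\zeta))\ge H(W|\zeta)+c_1\,\mathbb E|\alpha^W-\alpha|^2 .$$

**Definition 3 (Spread cell).** In a cascade, let all labels of $C$ have the prefix $u$, with $|u|<m$. The cell $(v,C)$ is *spread below $u$* if

- for every $j\ge1$, each extension of $u$ by $j$ symbols is a prefix of less than a fraction $\kappa^j$ of $C$, and
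- each child of $v$ that meets $C$ contains at least a fraction $\eta$ of $C$.

In a spread cell, polynomial scores cannot profit from the blocks below $u$.

**Lemma 2.** *Let $\ell$ be large in terms of $M$ and $k$. Let $(v,C)$ be spread below $u$, where $v$ has at most $M$ children and scores of degree at most $k$.*

*(a) In the soft-max cascade, draw $Y$ uniformly from $C$ and $V$ from the density $\gamma_{Y_{|u|+1}}$. Then $\mathcal L(v,C)\ge(1-\eta)\,\mathbb EH(r(V))$ for every $k$-witness $r$ for $W$ given $V$.*

*(b) In the marker cascade, $\mathcal L(v,C)\ge(1-\eta)\,H(W\mid Y\in C)$.*

The lifting argument needs a class slightly larger than trees.

**Definition 4 (Polynomial forest).** A *degree-$k$ forest* is a partition $\mathcal F$ of the labels, together with a tree on each part whose scores are polynomials of degree at most $k$ in the input. The part is predicted by its prior probability, so the loss is $H(\mathcal F)+\sum_vP(v)\mathcal L(v,v)$. We write $\mathcal L_k(M,D)$ for the infimum of this loss over forests whose trees have arity at most $M$ and depth at most $D$.

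**Lemma 3.** *There is $c_0=c_0(M,k)>0$ such that, for every $A'$, every $\ell$ large in terms of $M,k,A'$, and every $m$, the soft-max cascade satisfies*
$$\mathcal L_k(M,A'\ell m)\ge m\,(H_*+c_0).$$

### 5.2 Perplexity bound

The next lemma holds for every base problem. It shows that a representation with somewhat fewer coordinates than there are tasks does essentially no better than low-degree polynomials, even if its tree mixes the labels of different tasks.

**Lemma 4.** *Fix $M\ge2$, $t\ge7$ and $A''$, and let $k=2t^2$. For every base problem of sufficiently large size $b$ and every $D\le A''b$,*
$$\mathcal L^*(M,D,q^{t-6})\ge t\ln q+\mathcal L_k(M,D)-O(\ln b).$$
*The left side refers to the $t$-lift and $\mathcal L_k$ to the base problem. The implied constant depends only on $M,t,A''$.*

**Theorem 1 (Arity hierarchy).** *For every $M\ge2$, $A\ge2$ and $\epsilon\in(0,1)$ there is $c>0$ such that, for infinitely many $K$, the following holds for some distribution with $K$ labels.*

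*There is a hierarchical soft-max of arity $M+1$, depth at most $\log_2K+1$ and dimension at most $K^\epsilon$ whose loss $\mathcal L$ satisfies*
$$\mathcal L^*(M,\ A\ln K,\ K^{1-\epsilon})\ \ge\ \mathcal L+c\ln K .$$
*Its representation is $f(x)=(1,x)$, and each of its scores is bounded by a constant and depends on a constant number of input bits.*

Thus every narrower model in the stated class has perplexity at least $K^c$ times larger. The constant $c$ comes in part from a compactness argument, and we do not estimate it.

## 6. Extension to Large Gaps in Arity

With a larger constant arity, the narrower trees can be prevented from learning almost anything.

**Lemma 5.** *For every $A'$, every $\ell$ large in terms of $M,k,A'$, and every $m$, the marker cascade satisfies $\mathcal L_k(M,A'\ell m)\ge m\,(\ell\ln2-3\sqrt\ell)$.*

**Theorem 2.** *For every $M\ge2$, $A\ge2$ and $\epsilon,\delta\in(0,1)$ there is a constant $M'$ such that, for infinitely many $K$, some distribution with $K$ labels has both of the following properties.*

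1. *A hierarchical soft-max of arity $M'$, depth at most $\log_2K+1$ and dimension at most $K^\epsilon$ has perplexity at most $K^{1-\epsilon/20}$.*
2. *Every hierarchical soft-max of arity at most $M$, depth at most $A\ln K$ and dimension at most $K^{1-\epsilon}$ has perplexity at least $K^{1-\delta}$.*

Two elementary constructions limit how far these theorems can be strengthened.

**Lemma 6.** *(a) For every distribution and every integer $2\le d\le K$,*
$$\mathcal L^*(2,\log_2K+2,d)\le H(Y|X)+\ln\lceil K/d\rceil .$$
*(b) For every $M'$, $B$ and $\delta>0$ there is $k$ with the following property. Every model of arity $M'$, depth $D$ and dimension $d$ with scores in $[-B,B]$ is matched, within loss $\delta D$, by a binary model of depth at most $D\lceil\log_2M'\rceil$ and dimension at most $(d+1)^k$.*

By (a), no predictor beats all logarithmic-depth binary trees of dimension $K^{1-\epsilon}$ by more than a factor $O(K^\epsilon)$ in perplexity. The exponent of the gap in Theorem 2 is therefore optimal up to an absolute constant, and $K^{1-\epsilon}$ cannot be replaced by $K^{1-o(1)}$ in Theorem 1. By (b), $K^\epsilon$ cannot be replaced by $K^{o(1)}$ in Theorem 1 if the scores stay bounded and $A$ is large enough.

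## 7. Conclusion

We proved that logarithmic-depth hierarchical soft-max models form a strict hierarchy in the arity, with polynomial gaps in perplexity. The gaps persist when the narrower model has the best possible tree and the best possible representation of dimension $K^{1-\epsilon}$. The results are asymptotic and concern constructed distributions. They leave open the cases of deeper trees, of labels placed at several leaves, and of the classification error.

## References

- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.
- Choromanska, A. and Langford, J. Logarithmic time online multiclass prediction. *NIPS*, 2015.
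- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- Goodman, J. Classes for fast maximum entropy training. *ICASSP*, 2001.
- Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.
- Hou, Y., Kim, H., Ju, C. M., Escoto, E., Shah, N., and McAuley, J. Expressiveness limits of autoregressive semantic ID generation in generative recommendation. arXiv:2605.06331, 2026.
- Jernite, Y., Choromanska, A., and Sontag, D. Simultaneous learning of trees and representations for extreme classification and density estimation. *ICML*, 2017. arXiv:1610.04658.
- Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
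- Mnih, A. and Hinton, G. A scalable hierarchical distributed language model. *NIPS*, 2008.
- Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. *AISTATS*, 2005.
- Nisan, N. and Wigderson, A. Hardness vs randomness. *JCSS*, 1994.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*. Springer, 1976.
- Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 2011.
- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018.
- Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

---

# Supplementary material

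## 8. Theoretical proofs

### Proof of Lemma 1

Constants in this proof depend only on $M$ and $k$. Write $g_\beta=\sum_j\beta_jg_j$ for a vector $\beta$. For distributions $\beta$, these functions lie between two positive constants. Let $\mathcal K$ be the compact set of distributions that have at least two entries of size at least $R/M$.

*Claim.* There is $c>0$ such that $\|(\ln(g_\beta/g_{\beta'}))^{>k}\|_2\ge c\,|\beta-\beta'|$ for every distribution $\beta$ and every $\beta'\in\mathcal K$.

We use two classical facts.

- A symmetric function on the cube of degree at most $k$ is a polynomial of degree at most $k$ in the sum of the bits (Minsky and Papert, 1969).
- A function $\sum_i\varphi_i(z)e^{\lambda_iz}$, with distinct real $\lambda_i$ and real polynomials $\varphi_i$ of degree less than $n_i$, either vanishes identically or has fewer than $\sum_in_i$ real zeros (Pólya and Szegő, 1976, Part V).

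For an index $j$, call the *$j$-th slice* the set of inputs in which all bits outside $\zeta_j$ equal $1$. On this slice $z=z_j-3k$ takes $3k+1$ values.

Suppose the claim fails. Take a sequence of distinct pairs along which the norm divided by $|\beta-\beta'|$ tends to zero, and pass to a limit $(\beta,\beta')$. All entries of $\beta'$ are less than $1$.

If $\beta\ne\beta'$, then $\ln(g_\beta/g_{\beta'})$ has degree at most $k$. Choose $j$ with $\beta_j<\beta'_j$. On the $j$-th slice this function is
$$F(z)=\ln\frac{\beta_je^z+1-\beta_j}{\beta'_je^z+1-\beta'_j},\qquad\text{with}\qquad F'(z)=\frac{(\beta_j-\beta'_j)\,e^z}{(\beta_je^z+1-\beta_j)(\beta'_je^z+1-\beta'_j)} .$$
So $F$ agrees at $3k+1$ points with a polynomial $\varphi$ of degree at most $k$. By Rolle's theorem, $F'=\varphi'$ at $3k$ points. After clearing denominators, the second fact gives $F'=\varphi'$ everywhere. This is impossible, since $F'$ is nonzero and tends to $0$ as $z\to-\infty$.

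If $\beta=\beta'$, pass to a subsequence along which the normalized differences converge to a unit vector $\nu$ with $\sum_j\nu_j=0$. Then $g_\nu/g_{\beta'}$ has degree at most $k$. Choose $j$ with $\nu_j\ne0$. On the $j$-th slice this function is
$$\frac{\nu_j(e^z-1)}{\beta'_je^z+1-\beta'_j}.$$
It agrees with a polynomial of degree at most $k$ at $3k+1\ge2k+2$ points, hence everywhere by the second fact. But it vanishes at $0$ and has a finite nonzero limit at $-\infty$, which no polynomial does. This proves the claim.

Now let $\pi_w=\Pr[W=w]$. Each $\alpha_j$ is at least $R$, so for each $j$ some $w$ has $\Pr[J=j,W=w]\ge R/M$. There are $M+1$ indices and at most $M$ values, so one value serves two indices. Call it $0$. Then $\pi_0\ge R/M$ and $\alpha^0\in\mathcal K$.

Let $1$ be a value maximizing $\pi_w|\alpha^w-\alpha^0|^2$. Since $\alpha=\mathbb E\alpha^W$,
$$\pi_1|\alpha^1-\alpha^0|^2\ge\tfrac1M\mathbb E|\alpha^W-\alpha^0|^2\ge\tfrac1M\mathbb E|\alpha^W-\alpha|^2. \tag{3}$$
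If the left side is zero, the true conditional distribution proves the lemma. Otherwise put $\chi=(\ln(g_{\alpha^1}/g_{\alpha^0}))^{>k}$, which is bounded by a constant, and define
$$G_0=\pi_0g_{\alpha^0}+\tau\pi_1\chi,\qquad G_1=\pi_1g_{\alpha^1}-\tau\pi_1\chi,\qquad G_w=\pi_wg_{\alpha^w}\ \ (w\ne0,1).$$
For $\tau\ge0$ below a small constant, $G_0$ and $G_1/\pi_1$ are bounded below by a positive constant. Then $r_w=G_w/g_\alpha$ is a distribution. It is a $k$-witness because $\chi^{\le k}=0$.

Let $\Phi(\tau)=\mathbb EH(r)=-\sum_w\langle G_w,\ln(G_w/g_\alpha)\rangle$. Then
$$\Phi(0)=H(W|\zeta),\qquad\Phi'(0)=\pi_1\|\chi\|_2^2,\qquad\Phi''(\tau)=-\pi_1^2\big\langle\chi^2,G_0^{-1}+G_1^{-1}\big\rangle\ge-O(\pi_1\|\chi\|_2^2).$$
A small constant $\tau$ gives $\Phi(\tau)\ge H(W|\zeta)+\tau\pi_1\|\chi\|_2^2/2$. The claim and (3) finish the proof. ∎

### Proof of Lemma 2

We prove (a) first. The blocks indexed by proper prefixes of $u$ have the same law for all $y\in C$. Given $Y\in C$ they are independent of everything else, so we may fix their values. The scores keep degree at most $k$. The remaining bits have density
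$$\big((1-\eta)\gamma_y(V)+\eta\big)\,\rho_y^+ .$$
Here $V$ is the block of $u$, $\gamma_y$ abbreviates $\gamma_{y_{|u|+1}}$, and $\rho_y^+$ is the density of the blocks indexed by prefixes of $y$ longer than $u$. Let $\mathbb E_y$ denote the average over $C$.

*A low-degree estimate.* For any functions $\phi_y(V)$ with $\|\phi_y\|_1\le1$, we claim that
$$\big\|\big(\mathbb E_y\,\phi_y(\rho_y^+-1)\big)^{\le4k}\big\|_2\le\beta,\qquad\text{where }\beta^2=\sum_{j\ge1}\kappa^j(2jn+1)^{4k}. \tag{4}$$
The Fourier coefficients of $F_y=\phi_y(\rho_y^+-1)$ have absolute value at most $1$. Each monomial of $F_y$ uses only $V$ and the blocks of longer prefixes of $y$, and it meets at least one of the latter.

Suppose the longest common prefix of $y$ and $y'$ has length $|u|+j$. If $j=0$, then $F_y$ and $F_{y'}$ share no monomial. If $j\ge1$, their shared monomials lie in $j+1$ blocks, so at most $(2jn+1)^{4k}$ of them have degree at most $4k$. For independent $y,y'\in C$, case $j$ has probability at most $\kappa^j$. Expanding the squared norm proves (4).

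Since $\beta^2=O(\kappa\ell^{4k})$, for large $\ell$ we have $\beta\le\eta^27^{-k}/(8M)$.

Discard the children that do not meet $C$, which can only lower the loss. If one child remains, there is nothing to prove. Otherwise subtract one score from all of them, so that $h_{w_0}=0$. Let $w_1\neq w_0$ maximize $\|h_w\|_2$, and put $h=h_{w_1}$. We treat the two components of the density separately.

*The component of weight $1-\eta$.* Put $\phi_{y,w}=\gamma_y\,(\mathbf 1[y\in w]-r_w)$. By (1), the loss under the densities $\gamma_y\rho^+_y$ is at least
$$\mathbb EH(r)-\sum_w\langle\mathbb E_y\,\phi_{y,w}\rho_y^+,\,h_w\rangle .$$
Since $r$ is a witness, $\mathbb E_y\phi_{y,w}$ is orthogonal to $h_w$. We may therefore replace $\rho^+_y$ by $\rho_y^+-1$. By (4), this loss is at least $\mathbb EH(r)-M\beta\|h\|_2$.

*The component of weight $\eta$.* Let $\mu_w$ be the average of $\rho_y^+$ over $C\cap w$. Taking $\phi_y=\mathbf 1[y\in w]$ in (4) gives $\|(\mu_w-1)^{\le4k}\|_2\le\beta/\eta$. For $F$ of degree at most $k$ with $\|F\|_2=1$, Bonami's inequality then yields
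$$|\langle\mu_w-1,F\rangle|\le\frac\beta\eta,\qquad\langle\mu_w,F^2\rangle\ge1-3^k\frac\beta\eta\ge\frac12,\qquad\langle\mu_w,F^4\rangle\le9^k+49^k\frac\beta\eta\le2\cdot9^k .$$
By Hölder's inequality,
$$\langle\mu_w,|F|\rangle\ge\frac{\langle\mu_w,F^2\rangle^{3/2}}{\langle\mu_w,F^4\rangle^{1/2}}\ge\frac{3^{-k}}4 .$$
A label in $w_0$ has loss at least $(|h|+h)/2$, and a label in $w_1$ has loss at least $(|h|-h)/2$. Both children hold at least a fraction $\eta$ of $C$. So the loss under the densities $\rho_y^+$ is at least
$$\frac\eta2\Big(\langle\mu_{w_0}+\mu_{w_1},|h|\rangle+\langle\mu_{w_0}-\mu_{w_1},h\rangle\Big)\ge\eta\Big(\frac{3^{-k}}4-\frac\beta\eta\Big)\|h\|_2\ge\frac{\eta\,3^{-k}}8\|h\|_2 .$$
After multiplication by the weight $\eta$, this is at least $M\beta\|h\|_2$. Adding the two components proves (a).

For (b), the block of $u$, if there is one, is the same for all $y\in C$, so we fix it as well. The same argument applies with $V$ empty, $\gamma_y=1$, and $r$ the law of $W$. ∎

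### Proof of Lemma 3

Fix a degree-$k$ forest of arity at most $M$ and depth at most $D=A'\ell m$. In this proof, $o(m)$ denotes $m$ times a quantity that tends to zero as $\ell\to\infty$, uniformly in $m$ and in the forest.

**Step 1: a procedure that locates the label.** Its state consists of a node $v$, a known prefix $u$ of $Y$, and the set $C$ of labels consistent with all outcomes so far. Initially $C$ is the part of $\mathcal F$ containing $Y$, $v$ is its root, and $u$ is empty. While $|u|<m$, apply the first applicable rule, breaking ties in a fixed order.

1. *Prefix question.* If some extension of $u$ by $j\ge1$ symbols is a prefix of at least a fraction $\kappa^j$ of $C$, ask whether it is a prefix of $Y$. If so, it becomes the new $u$.
2. *Child question.* If some child of $v$ holds a fraction of $C$ in $(0,\eta)$, ask whether it contains $Y$. If so, it becomes the new $v$.
3. *Move.* Reveal the child $W$ of $v$ that contains $Y$. It becomes the new $v$.

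Rule 1 applies whenever $C$ is a singleton, so $v$ is internal in the other rules. Every step shrinks $C$, extends $u$ or descends the tree, so the procedure ends.

At a move, $(v,C)$ is spread below $u$. Moves at the same node have disjoint sets $C$. Hence the loss of the forest satisfies
$$\mathcal L\ge H(\mathcal F)+\sum_{\text{moves}}P(C)\,\mathcal L(v,C). \tag{5}$$
A label meets at most $D$ moves and at most $MD$ child questions. By (2), the total entropy of the child questions is at most $MD\eta(1+\ln(1/\eta))=o(m)$. Also by (2), a prefix question of length $j$ that is answered "yes" with probability $\pi$ has entropy at most
$$2j\sqrt\ell\,\pi. \tag{6}$$

**Step 2: an information identity.** A step belongs to *round $i$* if $|u|=i-1$ when it is taken. Let $\mathcal F_i$ be the transcript, including the initial part, up to the first time that $|u|\ge i-1$. Round $i$ is *skipped* if $|u|\ge i$ at that time. Let $\sigma$ be the expected number of skipped rounds.

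Let $V_i=(\zeta,\xi)$ be an auxiliary variable with density $\gamma_{Y_i}$ given $Y$. Its marginal law is uniform. The transcript $\mathcal F_{i+1}$ is a function of $Y$ and determines $Y_i$, so
$$I(\mathcal F_{i+1};V_i)=I(Y_i;V_i)=\ln|\Sigma|-H_* .$$
Therefore
$$H(\mathcal F_{i+1}|\mathcal F_i,V_i)=H(\mathcal F_{i+1}|\mathcal F_i)-\ln|\Sigma|+H_*+I(\mathcal F_i;V_i).$$
We sum over $i$, using $\mathcal F_1=\mathcal F$ and $H(\mathcal F_{m+1})=m\ln|\Sigma|$. With $i$ denoting the round of each step,
$$H(\mathcal F)+\sum_{\text{steps}}P(C)\,H(\text{outcome}\mid C,V_i)=mH_*+\sum_iI(\mathcal F_i;V_i). \tag{7}$$

During round $i$, let $J$ be the first component of $Y_i$, and let $\alpha$ be its law given $\xi$ and the current transcript. Under the same conditioning, $\zeta$ has density $g_\alpha$. Let $\alpha^{(i)}$ be the value of $\alpha$ at the start of the round, and put
$$U=\sum_i\mathbb E\big[\,|\alpha^{(i)}-\alpha^\circ|^2;\ \text{round $i$ is not skipped}\,\big].$$

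The quantity $I(\mathcal F_i;V_i)$ is the expected relative entropy of the law of $V_i$ given $\mathcal F_i$ with respect to the uniform law. If the round is skipped, $Y_i$ is known and this relative entropy is at least $\ell\ln2$. Otherwise, by the chain rule and Pinsker's inequality, it is at least the conditional mean of $\frac12\|g_{\alpha^{(i)}}-1\|_1^2$. The $g_j$ are linearly independent and $g_{\alpha^\circ}=1$. So for some $c_2=c_2(M,k)>0$,
$$\sum_iI(\mathcal F_i;V_i)\ge\sigma\ell\ln2+c_2U. \tag{8}$$

**Step 3: the questions carry little entropy.** Put
$$Q=\sum_{\text{questions}}P(C)\,H(\text{answer}\mid C,\xi).$$
Consider a prefix question of length one, about the symbol $(j,B)$. Guessing "yes" exactly when $\xi_j=B$ is wrong with probability at most $2^{-\ell}$. Since $\pi\ge\kappa$, Fano's inequality bounds the conditional entropy of the answer by $(1+\ell)2^{-\ell}\le\pi(1+\ell)2^{\sqrt\ell-\ell}$. A label receives at most $m$ positive answers to prefix questions, so the questions of length one contribute $o(m)$.

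A positive answer to a prefix question of length $j\ge2$ skips $j-1\ge j/2$ rounds. By (6) and the bound for child questions,
$$Q\le4\sqrt\ell\,\sigma+o(m). \tag{9}$$

**Step 4: the moves must resolve $J$.** Let $\Delta\alpha$ be the change of $\alpha$ in a step, and put
$$T=\sum_{\text{moves}}P(C)\,\mathbb E\big[\,|\Delta\alpha|^2\,\mathbf 1[|\alpha-\alpha^\circ|\le R]\ \big|\ C\,\big].$$
In a round that is not skipped, $\alpha$ is a martingale. It ends at a vertex of the simplex, at distance more than $R$ from $\alpha^\circ$. Stop it the first time its distance from $\alpha^\circ$ exceeds $R$. For a question, Pinsker's inequality gives
$$\mathbb E[|\Delta\alpha|^2\mid C]\le2I(J;\text{answer}\mid C,\xi)\le2H(\text{answer}\mid C,\xi).$$
By the orthogonality of martingale increments, summed over the rounds,
$$R^2(m-\sigma)\le U+T+2Q. \tag{10}$$

**Step 5: conclusion.** At each move, define $r(V_i)$ separately for each value of $\xi$. Use Lemma 1 if $|\alpha-\alpha^\circ|\le R$, and the true conditional distribution otherwise. This is a $k$-witness given $V_i$, because fixing $\xi$ does not raise the degree of a polynomial.

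By (5) and Lemma 2(a),
$$\mathcal L\ge H(\mathcal F)+\sum_{\text{moves}}P(C)\,H(W|C,V_i)+c_1T-\eta D\ln M .$$
The questions contribute at most $Q$ to the left side of (7). With (8), this gives
$$\mathcal L\ge mH_*+\sigma\ell\ln2+c_2U+c_1T-Q-o(m).$$
Let $c_3=\min(c_1,c_2,1/4)$. By (10), $c_2U+c_1T\ge c_3R^2(m-\sigma)-Q/2$. By (9),
$$\mathcal L\ge m(H_*+c_3R^2)+\sigma\big(\ell\ln2-6\sqrt\ell-1\big)-o(m).$$
For large $\ell$ the lemma follows, with $c_0=c_3R^2/2$. ∎

### Proof of Lemma 4

We need the following form of the reweighting lemma of Cohen et al. (2015), and include a proof.

*Claim.* Let $a_w\in\mathbb R^d$ and $p_w>0$ for $w$ in a finite set $\mathcal E$, and let $\Lambda>0$. There are a set $\mathcal B\subseteq\mathcal E$ with $\sum_{w\in\mathcal B}p_w\le d/\Lambda$ and numbers $\Pi_{ww'}$ such that
$$a_{w'}=\sum_{w\in\mathcal E}p_w\Pi_{ww'}a_w\quad(w'\in\mathcal E\setminus\mathcal B),\qquad\sum_{w'\in\mathcal E\setminus\mathcal B}p_{w'}\Pi_{ww'}^2\le\Lambda\quad(w\in\mathcal E). \tag{11}$$

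For $\tau>0$ and $\lambda\in(0,1]^{\mathcal E}$, let $G=\tau\,\mathrm{Id}+\sum_wp_w\lambda_wa_wa_w^\top$. Maximize $\Lambda\sum_wp_w\ln\lambda_w-\ln\det G$ over $\lambda$. A maximizer exists, because the objective tends to $-\infty$ when some $\lambda_w\to0$. At the maximizer, $\lambda_wa_w^\top G^{-1}a_w\le\Lambda$, with equality on $\mathcal B=\{w:\lambda_w<1\}$. Hence
$$\Lambda\sum_{w\in\mathcal B}p_w\le\operatorname{tr}\big(G^{-1}(G-\tau\,\mathrm{Id})\big)\le d .$$
Put $\Pi_{ww'}=\lambda_wa_w^\top G^{-1}a_{w'}$. The second sum in (11) is at most $\lambda_w^2a_w^\top G^{-1}a_w\le\Lambda$. The first identity holds up to the error $\tau G^{-1}a_{w'}$, whose squared length is at most $\tau\Lambda$. Let $\tau\to0$ along a sequence on which $\mathcal B$ is constant and $\Pi$ converges. This proves the claim.

Now fix a model on the lift, of arity at most $M$, depth at most $D$ and dimension $d\le q^{t-6}$. Its loss is the uniform average over $x$ of
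$$(1-1/b)\,\mathcal L_1(x)+\mathcal L_0(x)/b,$$
where
$$\mathcal L_1(x)=-\frac1K\sum_{s,y}\rho_y(x_s)\ln\hat p(s,y|x),\qquad\mathcal L_0(x)=-\frac1K\sum_{s,y}\ln\hat p(s,y|x).$$
Both functions are nonnegative. Below, $X$ has the noiseless density $\rho_y(x_s)$ given the label $(s,y)$.

**Step 1: large scores are costly.** Call a child $w$ of $v$ *rare* if $P(w)<b^{-2}P(v)$. Let $\mathcal E$ be the set of non-root nodes that are not rare, and let $p_w$ be the probability of the parent of $w$.

Every internal node has a child in $\mathcal E$. By subtracting that child's vector from those of all the children, we may assume its score is zero. Among the children of $v$ in $\mathcal E$, the one of smallest score then has loss at least $\max|h_w|$, the maximum being over these children. It follows that
$$\mathcal L_0(x)\ge\frac{N(x)}{Mb^2},\qquad\text{where }N(x)=\sum_{w\in\mathcal E}p_w|h_w(x)|. \tag{12}$$

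Apply the claim with $\Lambda=q^{t-5}$. Call a label *bad* if its path contains a rare node or a node of $\mathcal B$. The bad labels have probability at most $MD/b^2+1/q=O(1/b)$.

**Step 2: locating the task.** Put $\theta=b^{-2k-10}$. We run a procedure with state $(v,C,S)$, where $S$ is a set of points. It starts at the root, with $C$ the labels that are not bad and $S=\emptyset$. It stops when all labels of $C$ have the same task. Until then, it applies the first applicable rule and restricts $C$ to the labels consistent with the outcome.

1. If a point outside $S$ belongs to the tasks of at least a fraction $\theta$ of $C$, ask whether it belongs to the true task. If so, add it to $S$.
2. *Move:* reveal the child $W$ of $v$ containing the label, and descend to it.

Since $t$ points determine a task, a label receives at most $t$ positive answers. By (2), the questions have total entropy $O(\ln b)$.

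Let $\mathcal F$ be the partition consisting of the final sets $C$ and of the bad labels as singletons. As $\ln K=O(b)$, isolating the bad labels costs entropy $O(1)$. During a stretch of steps with the same $S$, the outcomes carry at most $|S|\ln2$ information about $X_S$ in total. Each label meets at most $t$ such stretches. The chain rule therefore gives
$$\sum_{\text{moves}}P(C)\,H(W|C,X_S)\ge H(\mathcal F)-O(\ln b). \tag{13}$$

**Step 3: choosing witnesses.** We use two kinds of cells. In each, we choose a distribution $r(x)$ on the children that meet $C$, and put
$$\psi_{C,w}(x)=\frac1K\sum_{(s,y)\in C}\rho_y(x_s)\big(\mathbf 1[(s,y)\in w]-r_w(x)\big). \tag{14}$$

At a move $(v,C)$, let $r$ be the conditional law of $W$ given $C$ and $X_S$.

For each final state $(v_0,C_0)$, with task $s$, and each internal node $v\subseteq v_0$ that meets $C_0$, call $(v,C_0\cap v)$ a *final cell*. Consider scores of degree at most $k$ in $x_s$ on the children that meet it. Since (1) is attained by the soft-max distribution, the infimum of their loss is
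$$\inf_h\max_r\ \Big(\mathbb E[H(r)\mid C]-\sum_w\langle\psi_{C,w},h_w\rangle/P(C)\Big),$$
where $r$ ranges over functions of $x_s$. The expression is affine in $h$, and continuous and concave in $r$, which lies in a compact convex set. By the minimax theorem (Sion, 1958), we may exchange the two operations. We obtain an $r$ for which every $\psi_{C,w}^{\le k}$ vanishes and $\mathbb E[H(r)|C]$ equals this infimum.

For each task, the partition $\mathcal F$ and the restrictions of the tree to its parts form a forest on the base problem, after contracting nodes with one child. Also $H(\mathcal F)=t\ln q+H(\mathcal F\mid\text{task})$. Together with (13), this gives
$$\sum_{\text{cells}}P(C)\,\mathbb E[H(r)\mid C]\ge t\ln q+\mathcal L_k(M,D)-O(\ln b). \tag{15}$$
The left side is the uniform average of
$$\mathcal H(x)=\frac1K\sum_{\text{cells}}\ \sum_{(s,y)\in C}\rho_y(x_s)\,H(r(x)).$$
Since $\rho_y\le2^b\le q$, we have $\mathcal H(x)\le qD\ln M$.

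Cells at the same node are disjoint. With $\Psi_w=\sum_C\psi_{C,w}$, inequality (1) gives
$$\mathcal L_1(x)\ge\mathcal H(x)-\sum_w\Psi_w(x)h_w(x). \tag{16}$$
No cell contains a bad label, so only nodes $w\in\mathcal E\setminus\mathcal B$ contribute. We bound the last sum by splitting $\Psi_w$ at degree $k$.

**Step 4: the low-degree part.** Only moves contribute to it. At a move, each summand in (14) depends on at most $b+t$ bits, all in $x_s$, and has $L_1$ norm at most $1$. It therefore has $O(b^k)$ nonzero Fourier coefficients of degree at most $k$, each of absolute value at most $1$.

The coefficients of $\psi_{C,w}$ on subsets of $S$ vanish, by the choice of $r$. Every other coefficient involves a point outside $S$. Since Rule 1 did not apply, its absolute value is at most $\theta P(C)$. Multiplying the bound on the sum of the coefficients by the bound on the largest one gives
$$\|\psi_{C,w}^{\le k}\|_2^2\le O(b^k)\,\theta\,P(C)^2 .$$
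By Bonami's inequality, $\|\psi^{\le k}_{C,w}\|_{2tb}=O(b^{-5})P(C)$. By Markov's inequality, for large $b$ the bound $|\psi^{\le k}_{C,w}(x)|\le b^{-4}P(C)$ fails on at most a fraction $2^{-2tb}$ of the inputs. There are at most $KD$ pairs $(C,w)$. So, outside a fraction $O(q^{-2})$ of the inputs,
$$\Big|\sum_w\Psi_w^{\le k}(x)h_w(x)\Big|\le b^{-4}N(x). \tag{17}$$

**Step 5: the high-degree part.** Grouping the summands by task gives $\Psi_w^{>k}=\sum_s\Psi_{w,s}$, where $\Psi_{w,s}$ is a function of $x_s$ with no monomials of degree at most $k$. Let $p_{w,s}$ be the probability that the label lies below the parent of $w$ and has task $s$. Then
$$|\Psi_{w,s}|\le2q\,p_{w,s},\qquad\sum_sp_{w,s}=p_w,\qquad\sum_wp_{w,s}\le MDq^{-t}.$$
For the first bound, a final cell has $\psi^{>k}_{C,w}=\psi_{C,w}$, whose summands are bounded by $q$. At a move, the high-degree part of each summand is bounded by $q+O(b^k)\le2q$.

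The scores are linear in the vectors $a_w$, so (11) gives, for every $x$,
$$\sum_{w'}\Psi_{w'}^{>k}h_{w'}=\sum_{w\in\mathcal E}p_wh_wZ_w,\qquad Z_w=\sum_sZ_{w,s},\qquad Z_{w,s}=\sum_{w'\in\mathcal E\setminus\mathcal B}\Pi_{ww'}\Psi_{w',s}.$$
By the Cauchy–Schwarz inequality and (11),
$$\sum_s\|Z_{w,s}\|_\infty^2\le4q^2\cdot MDq^{-t}\sum_s\sum_{w'}p_{w',s}\Pi_{ww'}^2\le4MDq^{-3}.$$

Expand the uniform average of $Z_w^{2t}$. Suppose a task $s$ occurs exactly once in a product. The other factors involve at most $(2t-1)(t-1)\le k$ of its points, whereas every monomial of $Z_{w,s}$ involves more than $k$. So the product has mean zero.

Group the remaining products by the pattern of equalities among their tasks. There are at most $(2t)^{2t}$ patterns. In each, every class has size at least two, so the pattern contributes at most $(\sum_s\|Z_{w,s}\|_\infty^2)^t$. Hence
$$\|Z_w\|_{2t}^{2t}\le(2t)^{2t}(4MD)^tq^{-3t}.$$
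There are at most $2K\le2q^{t+1}$ nodes. By Markov's inequality, outside a fraction $O(q^{-2})$ of the inputs we have $|Z_w(x)|\le b^{-4}$ for all $w$, and then
$$\Big|\sum_w\Psi_w^{>k}(x)h_w(x)\Big|\le b^{-4}N(x). \tag{18}$$

**Step 6: conclusion.** For $b\ge2M$, (12) gives $\mathcal L_0(x)/b\ge2b^{-4}N(x)$. By (16), (17) and (18), outside a fraction $O(q^{-2})$ of the inputs,
$$(1-1/b)\,\mathcal L_1(x)+\mathcal L_0(x)/b\ge(1-1/b)\,\mathcal H(x).$$
The excluded inputs contribute $O(D/q)$ to the average of $\mathcal H$. That average is at most $D\ln M=O(b)$, so the factor $1-1/b$ costs $O(1)$. The lemma follows from (15). ∎

### Proof of Theorem 1

Let $t=\lceil7/\epsilon\rceil$ and $k=2t^2$. Take the $t$-lift of the soft-max cascade, with $\ell\ge3k$ a constant chosen below and $m\to\infty$. Since $q^t\le K\le q^{t+1}$,
$$K^\epsilon\ge q^7\ge q^2+1,\qquad K^{1-\epsilon}\le q^{t-6},\qquad\ln K\le2tb. \tag{19}$$

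*The wider model.* It uses $f(x)=(1,x)$, of dimension at most $q^2+1$. It first chooses the task $s$ uniformly, through a balanced binary tree with constant scores. It then generates the symbols of $y$ in order. At prefix $u$, it reads the block of $u$ in $x_s$ and chooses $j$ at an $(M+1)$-ary node with scores $z_0,\dots,z_M$. It next chooses $B$ through $\ell$ binary levels, giving the value $B_i$ the score $\ell B_i\xi_{j,i}/2$. The depth is at most $\log_2K+1$, and the scores are as stated.

When the block has density $\gamma_{y_i}$, the expected loss on that symbol is at most $H_*+\ell e^{-\ell}$. On every input, the loss on a symbol is $O(\ell^2)$. The noise $\eta$ therefore costs $O(1/\ell)$ per symbol, and the noise $1/b$ costs $O_\ell(1)$ in total. Thus
$$\mathcal L\le t\ln q+m\big(H_*+O(1/\ell)\big)+O_\ell(1).$$

*The narrower models.* By (19), $A\ln K\le2Atb\le A'\ell m$, where $A'=4At(M+1)$ does not depend on $\ell$. For large $\ell$, Lemmas 3 and 4 give
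$$\mathcal L^*(M,A\ln K,K^{1-\epsilon})\ge t\ln q+m(H_*+c_0)-O(\ln b).$$
Fix $\ell$ so large that, in addition, the term $O(1/\ell)$ above is at most $c_0/2$. For large $m$, the two losses differ by at least $c_0m/4$. Since $m=b/n\ge\ln K/(2tn)$, the theorem holds with $c=c_0/(8tn)$. ∎

### Proof of Lemma 5

Run the procedure from Step 1 of the proof of Lemma 3, which applies to either cascade. For each label, the lengths of the positively answered prefix questions add up to $m$. By (6), the prefix questions have total entropy at most $2m\sqrt\ell$. The child questions have total entropy $o(m)$.

The transcript determines $Y$, so the chain rule gives
$$H(\mathcal F)+\sum_{\text{moves}}P(C)\,H(W|C)\ge m\ell\ln2-2m\sqrt\ell-o(m).$$
By (5) and Lemma 2(b), the loss is at least the left side minus $\eta D\ln M=o(m)$. ∎

### Proof of Theorem 2

Take $t$ and $k$ as in Theorem 1, and use the $t$-lift of the marker cascade, with $\ell$ a large constant and $m\to\infty$. Then (19) holds and $b=2\ell m$. Moreover,
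$$\ln K=(2t+1)\,m\ell\ln2+O(1),\qquad2t+1\le17/\epsilon .$$

Let $M'=2^\ell$. The wider model chooses the task uniformly as before, and then follows the prefix tree of $\Sigma^m$. The score of a child is $-\ell$ times the number of bits equal to $-1$ in its block.

Without the noise $1/b$, the correct child has score zero and the blocks of the other children are uniform. The expected loss on a symbol is then at most
$$2^\ell\Big(\frac{1+e^{-\ell}}2\Big)^{2\ell}\le1 .$$
The noise costs $O_\ell(1)$ in total. So the loss is at most $\ln K-m(\ell\ln2-1)+O_\ell(1)$, which is at most $(1-\epsilon/20)\ln K$ for large $\ell$ and $m$.

For the narrower models, $A\ln K\le4At\,\ell m$. Lemmas 4 and 5 show that their loss is at least $\ln K-3m\sqrt\ell-O(\ln b)$. This is at least $(1-\delta)\ln K$ for large $\ell$ and $m$. ∎

### Proof of Lemma 6

(a) Split the labels into $d$ groups of size at most $\lceil K/d\rceil$. Place a balanced binary tree above the groups and another inside each group. Give each of the $d-1$ upper nodes its own coordinate of $f$, equal to the true conditional log-odds at that node. Infinite log-odds are handled by truncating and taking a limit. Use the remaining coordinate as a constant, to make the choice inside each group uniform. The infimum of the loss is then at most $H(\text{group}\,|X)+\ln\lceil K/d\rceil$, and $H(\text{group}\,|X)\le H(Y|X)$.

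(b) Replace each node by a balanced binary tree on its children. The log-odds at a new node is a continuous function of at most $M'$ scores in $[-B,B]$, and only finitely many such functions occur. By the Weierstrass theorem, each is within $\delta/\lceil\log_2M'\rceil$ of a polynomial of degree at most $k=k(M',B,\delta)$. These polynomials are linear in the monomials of degree at most $k$ in $f(x)$, of which there are at most $(d+1)^k$. The loss of a binary node is 1-Lipschitz in its log-odds, so the loss along any path changes by at most $\delta D$. ∎
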